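# Can many simple androids replace a complex one? Sharp misspecification rates for surrogate markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constructive Rationalization Method of Zhang, Guo, Wang and Ye imitates a market by assembling many simple artificial consumers, called androids. We ask how much accuracy the assembling provides. Consider homothetic androids whose expenditure functions have $k$ linear pieces. With $n\ge3$ goods and any fixed supply, the worst-case error of a market with arbitrarily many androids is of order $k^{-1/(n-1)}$. Under constant wealth, one android already achieves this rate. No other homothetic class escapes the obstruction: a class whose markets reach error $\epsilon$ must have, up to a constant factor, the metric entropy of all homothetic consumers at scale $\epsilon$. With two goods, assembling improves the error from $k^{-1}$ to exactly order $k^{-3}$. Under linear wealth, the two-good error vanishes once the supply is enlarged by a fraction of order $k^{-2}$, and this order is necessary. The proof also gives a sharp rate for approximating convex bodies by Minkowski sums of polytopes.

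## 1 Introduction

Pricing and allocation decisions require a model of aggregate demand, often without any data on individual consumers. Zhang et al. (2026) propose to build such a model as a surrogate market. Their Constructive Rationalization Method (CRM) repeatedly adds an android from a prescribed universe and redistributes wealth to fit the observations.

The generalization bound of CRM depends on the complexity of the universe, but not on the number of androids. It is therefore tempting to keep every android simple and to use very many of them. This leads to our question: **How much individual complexity can be saved by letting the number of androids grow without bound?**

### 1.1 Motivation and our approach

Zhang et al. treat two extremes. Using a theorem of Mantel (1976), they show that the universe of all homothetic androids has no misspecification error, provided that wealth is linear and the supply may be enlarged by a factor $\delta$. They also construct a two-good agent that androids of bounded variation cannot approximate uniformly. That obstruction arises only as a price tends to zero, which their risk bounds exclude. They leave open whether some simple parametric class suffices.

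We study the range between these extremes, in expected loss and at prices bounded away from zero. Our hard agent has many small vertices in its expenditure function, each shaped like a simplex. An android can help to reproduce such a vertex only if it has nearly the same shape there. Doing so uses up a definite volume in the space of bundles, so the android cannot compensate for missed vertices by exaggerating a few others. Some android must therefore reproduce a constant fraction of all the vertices.

With two goods there are no such vertices. The remaining obstruction is weaker: disagreement among the androids lowers the slope of the aggregate expenditure share by the variance of their shares.

### 1.2 Contributions

We determine the worst-case misspecification error, over homothetic real markets, of androids with $k$ linear pieces.

| Goods | One android (constant wealth) | Any number, true supply | Any number, enlarged supply (linear wealth) |
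|---|---|---|---|
| $n=2$ | $k^{-1}$ | $k^{-3}$ | zero once $\delta-1$ reaches order $k^{-2}$ |
| $n\ge3$ | $k^{-1/(n-1)}$ | $k^{-1/(n-1)}$ | $k^{-1/(n-1)}$ for every fixed $\delta$ |

All rates are sharp up to constants (Theorems 1 and 2). The lower bounds hold for polynomial wealth of any fixed degree.

We then extend the lower bounds to arbitrary homothetic universes (Corollaries 3 and 4). For three or more goods and bounded supply, this answers the open question negatively for homothetic androids. Finally, we obtain a quantitative form of Shephard's theorem on Minkowski sums (Corollary 5).

## 2 Related literature

### 2.1 Aggregation of preferences

Eisenberg (1961) showed that homothetic consumers with fixed budgets behave as a single consumer. The closest work to ours is Sandomirskiy and Ushchev (2024). They identify aggregation with averaging logarithmic expenditure functions and prove that Leontief preferences over linear composite goods are indecomposable. The qualitative obstruction under constant wealth is thus theirs. We add sharp rates, their dependence on the number of goods, and the treatment of price-dependent wealth and enlarged supply. In the latter settings a surrogate market is no longer a convex combination of androids.

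In discrete choice, the approximation power of mixed logit models is studied by McFadden and Train (2000) and Chang et al. (2023).

### 2.2 Approximation of convex bodies and functions

The rate of approximation by one polytope is due to Dudley (1974) and Bronshtein and Ivanov (1975). Our upper bound for $n\ge3$ follows their argument. Park and Kim (2026) give recent lower bounds for a single max-affine function, and Bronshtein (1976) determined the metric entropy of convex functions.

Shephard (1964) proved that an indecomposable polytope can be approximated by Minkowski sums only trivially; see also Schneider (2014, Chapter 3). Bakaev et al. (2025) prove stable versions for the simplex. Our Lemma 7 is a local analogue of this rigidity. The sharp rate comes from applying it at many places and combining it with Alexandrov's observation that gradient images of disjoint sets are essentially disjoint (see Gutiérrez, 2001, Section 1.1).

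## 3 Preliminaries

**Notations.** Let $\Delta_n$ be the price simplex, $d=n-1$ its dimension, and $|\cdot|$ the Euclidean norm. For a convex function $F$, we write $\partial F$ for the subdifferential and $\Delta F$ for the distributional Laplacian, which is a nonnegative measure. The positive constants $c,C$ may change between occurrences. They depend only on $n$ and on the distribution $\tau$ and degree $q$ introduced below.

### 3.1 Prices and expenditure shares

Prices follow a distribution $\tau$ on a compact, convex, $d$-dimensional set $\mathcal P\subset\operatorname{int}\Delta_n$. Its density on $\mathcal P$ is bounded above and away from zero. We use the risk of CRM,
$$\|f\|_\tau=\mathbb E_{p\sim\tau}\|f(p)\|_\infty .$$

A homothetic consumer is described by a unit expenditure function $E:\mathbb R^n_{>0}\to\mathbb R_{>0}$ that is concave, nondecreasing and homogeneous of degree one. Its expenditure share is, almost everywhere,
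$$\gamma(p)=\operatorname{diag}(p)\nabla E(p)/E(p).$$
Let $\mathcal H_{\rm all}$ be the set of these shares. This set is convex, because a weighted geometric mean of expenditure functions is again an expenditure function.

Fix $p^0\in\operatorname{int}\mathcal P$ and let $\mu=\min_{p\in\mathcal P}\min_jp_j$. We call $E$ *normalized* if $E(p^0)=1$. On $\mathcal P$ we have $\mu p^0\le p\le p^0/\mu$ and $\langle p,\nabla E\rangle=E$. Hence a normalized $E$ satisfies
$$\mu\le E\le\mu^{-1},\qquad|\nabla\log E|\le\mu^{-1},\qquad|\nabla E|\le\mu^{-2}\quad\text{on }\mathcal P.\tag{1}$$

**Definition 1.** A consumer has *$k$ recipes* if $E(p)=\min_{l\le k}\langle a_l,p\rangle$ for nonzero vectors $a_l\in\mathbb R^n_+$. We write $\mathcal H_k$ for the corresponding shares. A universe $\mathcal H\subseteq\mathcal H_{\rm all}$ has *complexity at most $k$* if $\mathcal H\subseteq\mathcal H_k$ or $\log|\mathcal H|\le k$.

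Such a consumer spends everything on its cheapest recipe. Leontief consumers have one recipe, and linear consumers have at most $n$.

### 3.2 Problem setting

**Wealth.** Fix an integer $q\ge0$. For multi-indices $\alpha$ of degree $q$, let $B_\alpha(p)=\binom q\alpha p^\alpha$, so that $\sum_\alpha B_\alpha=1$ on $\Delta_n$. Consumer $t$ has wealth
$$w_t(p)=\sum_\alpha c_{t,\alpha}B_\alpha(p),\qquad c_{t,\alpha}\ge0 .$$
The case $q=0$ is a Fisher market, and $q=1$ is an Arrow–Debreu market.

**Real market.** There are finitely many homothetic agents, whose coefficients sum to one for each $\alpha$. By convexity of $\mathcal H_{\rm all}$, the market share has the form
$$g=\sum_\alpha B_\alpha\gamma_\alpha,\qquad\gamma_\alpha\in\mathcal H_{\rm all}.\tag{2}$$

**Surrogate market.** There is any finite number of androids $\gamma_t\in\mathcal H$. Their coefficients satisfy $\sum_tc_{t,\alpha}=\delta'$ for every $\alpha$, where $\delta'\in[1,\delta]$ is the supply. Following the adjustment of Zhang et al. for enlarged supply, the predictor is
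$$h(p)=\sum_tw_t(p)\gamma_t(p)-(\delta'-1)p.\tag{3}$$

The worst-case misspecification error is
$$\operatorname{Err}_\delta(\mathcal H)=\sup_g\inf_h\|g-h\|_\tau .$$
A lower bound on this quantity applies to every sample size and every separation oracle. It remains valid if non-homothetic real markets are admitted.

## 4 Misspecification error

### 4.1 Three or more goods

With three or more goods, additional androids improve the worst-case error by at most a constant factor.

**Theorem 1.** *Let $n\ge3$, $\delta\ge1$ and $k\in\mathbb N$.*

1. *Every universe of complexity at most $k$ satisfies*
$$\operatorname{Err}_\delta(\mathcal H)\ge c\,\delta^{-n}k^{-1/(n-1)}.$$
*The bound is witnessed by a real market consisting of one agent with at most $C\delta^2k$ recipes.*
2. *We have $\operatorname{Err}_1(\mathcal H_k)\le Ck^{-1/(n-1)}$. This is achieved with one android per index $\alpha$, that is, with one android under constant wealth and $n$ under linear wealth.*

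The proof is in Appendices A–C.

### 4.2 Two goods

A single android with $k$ recipes has worst-case error of order $1/k$. A market of such androids performs as well as one android with $k^3$ recipes.

**Theorem 2.** *Let $n=2$ and $k\in\mathbb N$.*

1. *If $1\le\delta\le1+ck^{-2}$, every universe of complexity at most $k$ satisfies $\operatorname{Err}_\delta(\mathcal H)\ge ck^{-3}$.*
2. *We have $\operatorname{Err}_1(\mathcal H_k)\le Ck^{-3}$.*
3. *If $q=1$ and $1+Ck^{-2}\le\delta\le2$, then $\operatorname{Err}_\delta(\mathcal H_k)=0$.*

Thus, as $\delta\downarrow1$, the number of recipes needed to approximate every homothetic two-good exchange economy arbitrarily well is of order $(\delta-1)^{-1/2}$. The proof is in Appendix D.

### 4.3 Arbitrary universes

Let $N(\mathcal H,\epsilon)$ be the least size of a subset of $\mathcal H$ that approximates every member within $\epsilon$ in $\|\cdot\|_\tau$.

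**Corollary 3.** *Suppose $\epsilon>0$ and $\operatorname{Err}_\delta(\mathcal H)\le\epsilon$. If $n\ge3$, then*
$$1+\log N(\mathcal H,\epsilon)\ge c\,(\delta^{n+1}\epsilon)^{-(n-1)},\qquad\text{whereas}\qquad\log N(\mathcal H_{\rm all},\epsilon)\le C\epsilon^{-(n-1)}.$$
*If $n=2$ and $\delta=1$, then $1+\log N(\mathcal H,\epsilon)\ge c\,\epsilon^{-1/3}$.*

For $n\ge3$ and fixed $\delta$, the universe must therefore have the same order of entropy as the class of all homothetic consumers.

**Corollary 4.** *Suppose $N(\mathcal H,\epsilon)\le(R/\epsilon)^k$ for all $\epsilon\in(0,1]$, where $R\ge2$ and $k\ge1$. If $n\ge3$, then*
$$\operatorname{Err}_\delta(\mathcal H)\ge c_\delta\big(k\log(Rk)\big)^{-1/(n-1)},$$
*where $c_\delta>0$ also depends on $\delta$. If $n=2$, then $\operatorname{Err}_1(\mathcal H)\ge c\big(k\log(Rk)\big)^{-3}$.*

The hypothesis holds for any finite union of classes that depend on $k$ bounded parameters in a Lipschitz manner with respect to $\|\cdot\|_\tau$. This includes the linear, Leontief and CES classes under the parameter bounds of Zhang et al.

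The construction behind Theorem 1 also has a geometric consequence.

**Corollary 5.** *Let $n\ge3$ and $k\in\mathbb N$. There is a polytope in the unit ball of $\mathbb R^n$, with at most $Ck$ vertices, whose Hausdorff distance from every finite Minkowski sum of polytopes with at most $k$ vertices each is at least $ck^{-2/(n-1)}$.*

A single polytope with $k$ vertices attains this order (Bronshtein and Ivanov, 1975). The statement fails in the plane, where every polygon is a sum of triangles and segments. The three corollaries are proved in Appendix E.

## 5 Conclusion

Adding androids can help greatly for a particular market. In the worst case, it saves a cube root of individual complexity with two goods and only a constant factor with three or more.

Three questions remain open. We do not know the optimal dependence on $\delta$ in Theorem 1. Our constants come partly from compactness, so their dependence on $n$ is not explicit. Finally, our lower bounds do not cover non-homothetic androids.

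## Roadmap of the appendix

Appendix A treats approximation by one android. Appendix B constructs a linear functional that separates one convex function from all simple ones, and Appendix C transfers it to markets. Appendix D treats two goods. Appendix E proves the corollaries.

## A Approximation by one android

**Lemma 6.** *Let $n\ge2$.*

1. *If two normalized expenditure functions differ by at most $\zeta$ on $\mathcal P$, their shares satisfy $\|\gamma-\tilde\gamma\|_\tau\le C\sqrt\zeta$.*
2. *Every $\gamma\in\mathcal H_{\rm all}$ is within $Ck^{-1/d}$ of a member of $\mathcal H_k$.*

*Proof.* For part 1, restrict $u=E-\tilde E$ to a segment in $\mathcal P$. By concavity and (1), the size and the total variation of $u'$ are at most $C$. Except within distance $\eta$ of the right endpoint,
$$|u'(x)|\le2\zeta/\eta+\operatorname{TV}_{[x,x+\eta]}(u').$$
Hence $\int|u'|\le C(\zeta/\eta+\eta)$. Take $\eta=\sqrt\zeta$ and apply Fubini's theorem in $d$ orthogonal directions. This bounds the $L^1(\mathcal P)$ norm of the tangential gradient $\nabla_{\!T}u$ by $C\sqrt\zeta$. Euler's identity gives $\nabla u=\nabla_{\!T}u+(u-\langle p,\nabla_{\!T}u\rangle)\mathbf 1$, so the same bound holds for $\nabla u$. The claim follows from (1).

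For part 2, choose a maximal set of differentiability points $p^l\in\mathcal P$ for which the vectors $p^l-\nabla_{\!T}E(p^l)$ are $\eta$-separated. These vectors lie in a bounded part of a $d$-dimensional plane. For $\eta=Ck^{-1/d}$ there are therefore at most $k$ of them.

Put $\tilde E(p)=\min_l\langle\nabla E(p^l),p\rangle\ge E(p)$. Every differentiability point $p\in\mathcal P$ has an index $l$ with $|(p-p^l)+(\nabla_{\!T}E(p^l)-\nabla_{\!T}E(p))|\le\eta$. Concavity and the inequality $4\langle a,b\rangle\le|a+b|^2$ give
$$\tilde E(p)-E(p)\le\langle\nabla_{\!T}E(p^l)-\nabla_{\!T}E(p),\,p-p^l\rangle\le\eta^2/4 .$$
Normalizing $\tilde E$ changes it by at most $C\eta^2$. Now apply part 1. ∎

Applying Lemma 6(2) to each $\gamma_\alpha$ in (2) proves Theorem 1(2).

## B A separating functional

Throughout this appendix $d\ge2$, and constants depend only on $d$.

### B.1 Rigidity of one vertex

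Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at the origin, and set
$$\psi_\pm(x)=\max_i\langle v_i,\pm x\rangle .$$
The simplex has inradius $1/d$, so $|x|/d\le\psi_\pm(x)\le|x|$. Let $W_\pm$ be the set where $\psi_\pm$ is not differentiable. Let $\mathbb B$ and $\mathbb B_0$ be the open balls about the origin with radii $1$ and $1/(4d)$.

Fix smooth nonnegative functions $\varphi$ and $\chi_+$ on $\mathbb R^d$. We require $\varphi$ to be even and positive exactly on $\mathbb B_0$, and $\chi_+$ to be positive exactly on $\mathbb B\setminus W_+$. Put $\chi_-(x)=\chi_+(-x)$. For $f$ convex on a neighborhood of $\overline{\mathbb B}$, define
$$M(f)=\int\varphi\,d\Delta f,\qquad\Pi_\pm(f)=\int\chi_\pm\,d\Delta f .$$
Scale $\varphi$ so that $M(\psi_\pm)=1$, and note that $\Pi_\pm(\psi_\pm)=0$. Thus $M$ measures curvature near the vertex, while $\Pi_\pm$ measures curvature where $\psi_\pm$ has none.

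**Lemma 7.** *There is $A\ge1$ with the following property. If $M(f)>A\,\Pi_\sigma(f)$ for a sign $\sigma$, then:*

1. *$A\,\Pi_{-\sigma}(f)\ge2M(f)$;*
2. *$\partial f(\mathbb B_0)$ contains an open ball of radius $M(f)/A$ and has diameter at most $A\,M(f)$.*

*Proof.* Suppose that $f_j$ is a counterexample for $A=j$, for every $j\in\mathbb N$. By reflection and scaling, assume $\sigma=+$, $M(f_j)=1$ and $\Pi_+(f_j)<1/j$.

*Compactness.* The segments $[0,v_i/2]$ lie in the open set $\{\varphi+\chi_+>0\}$. Choose a smooth even probability density $\varrho$, with small support inside $\mathbb B_0$, such that $\varrho(\cdot-x)\le C(\varphi+\chi_+)$ for all $x$ on these segments. The function $\tilde f_j=f_j*\varrho$ is convex, dominates $f_j$, and has Laplacian at most $2C$ on the segments.

Subtract an affine function from $f_j$ so that $\tilde f_j$ and its gradient vanish at the origin. Taylor's formula gives $f_j(v_i/2)\le C$. Hence $f_j\le C$ on $S=\operatorname{conv}\{v_i/2\}$, which contains $2\mathbb B_0$.

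Since $\tilde f_j(0)=0$, there is $x_j\in\mathbb B_0$ with $f_j(x_j)\ge0$. For $x\in S$, the point $x_j+(x_j-x)/(4d)$ lies in $S$, so convexity gives $f_j(x)\ge-4dC$. A subsequence therefore converges locally uniformly on $\operatorname{int}S$ to a convex function $f$. The Laplacians converge weakly. Thus $\int\varphi\,d\Delta f=1$, and $\Delta f=0$ on $\operatorname{int}S\setminus W_+$.

*Identification of the limit.* A convex harmonic function is affine. So $f$ has a constant gradient $\xi_i$ on the sector where $\psi_+=\langle v_i,\cdot\rangle$. Any two sectors share a wall with normal $v_i-v_l$, and continuity gives $\xi_i-\xi_l=\lambda_{il}(v_i-v_l)$. For distinct $i,l,r$,
$$\lambda_{il}(v_i-v_l)+\lambda_{lr}(v_l-v_r)+\lambda_{ri}(v_r-v_i)=0 .$$
Affine independence forces the three coefficients to agree. Hence all $\lambda_{il}$ agree, and $\int\varphi\,d\Delta f=1$ shows that they equal one. After subtracting a fixed affine function, $f=\psi_+$.

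*Contradiction.* The measure $\Delta\psi_+$ is a positive multiple of surface measure on $W_+$. Since $d+1\ge3$, there are points where the largest of the numbers $\langle v_i,x\rangle$ is attained twice and the smallest only once. Hence $W_+\setminus W_-$ is a nonempty, relatively open cone in $W_+$. It follows that $\liminf_j\Pi_-(f_j)>0$, so part 1 holds for large $j$.

The functions $f_j$ are uniformly Lipschitz on $\mathbb B_0$, which bounds the diameter of $\partial f_j(\mathbb B_0)$. For large $j$ we also have $f_j-f_j(0)\ge1/(8d^2)$ on the boundary of $\mathbb B_0$. If $|\xi|<1/(2d)$, then $f_j-\langle\xi,\cdot\rangle$ attains its minimum over $\overline{\mathbb B}_0$ in the interior, so $\xi\in\partial f_j(\mathbb B_0)$. Thus part 2 also holds for large $j$, a contradiction. ∎

### B.2 Many vertices

**Lemma 8.** *Let $Q=[0,1]^d$, and let $k,m$ be positive integers with $k\le m^d$. Let $\mathcal F$ be a family of convex $1$-Lipschitz functions on $Q$. Assume that either every member is a maximum of at most $k$ affine functions, or $\log|\mathcal F|\le k$. Then there exist*

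- *a function $\Psi(x)=\max_l\{\langle\xi_l,x\rangle+\beta_l\}$ with $nm^d$ pieces and $|\xi_l|,|\beta_l|\le n$, and*
- *a smooth function $\omega$ supported in $\operatorname{int}Q$, with $|\omega|\le C$, $|\nabla\omega|\le Cm$ and $|\Delta\omega|\le Cm^2$,*

*such that*
$$\int\omega\,d\Delta\Psi=4^{-d},\qquad\int\omega\,d\Delta F\le C\sqrt{k/m^d}\quad\text{for all }F\in\mathcal F.\tag{4}$$

*Proof.* Divide $Q$ into $m^d$ equal cubes. Let $Y$ be the set of their centers and put $b=1/(4m)$. For signs $(s_y)_{y\in Y}$ to be chosen, define
$$\Psi(x)=\max_{y\in Y}\Big\{\langle y,x\rangle-\tfrac12|y|^2+b\,\psi_{s_y}(x-y)\Big\},\qquad\omega(x)=\sum_{y\in Y}(\varphi-A\chi_{s_y})\Big(\frac{x-y}b\Big).$$
The bounds on $\xi_l$ and $\beta_l$ follow from $|y|\le\sqrt d$. The bounds on $\omega$ hold because its summands have disjoint supports. For convex $F$, put $F_y(x)=F(y+bx)/b$. A change of variables gives
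$$\int\omega\,d\Delta F=b^{d-1}\sum_y\big(M(F_y)-A\,\Pi_{s_y}(F_y)\big).\tag{5}$$

*The value at $\Psi$.* After subtracting $|x|^2/2$, the term indexed by $y$ equals $-|x-y|^2/2+b\,\psi_{s_y}(x-y)$. If $|x-y|\le b$, this is at least $-b^2/2$. Every other center is then at distance at least $3b$ from $x$, so its term is at most $-3b^2/2$. Hence $\Psi_y$ equals $b\,\psi_{s_y}$ plus an affine function on $\mathbb B$. By (5), $\int\omega\,d\Delta\Psi=b^dm^d=4^{-d}$.

*A volume bound.* Fix $F\in\mathcal F$. Call $y$ *active* if $M(F_y)>A\,\Pi_{\sigma_y}(F_y)$ for some sign $\sigma_y$, and then set $r_y=M(F_y)$. For inactive $y$, set $r_y=0$ and $\sigma_y=+1$. These quantities do not depend on $s$. Lemma 7(1) and (5) give
$$\int\omega\,d\Delta F\le b^{d-1}\sum_ys_y\sigma_yr_y.\tag{6}$$

By Lemma 7(2), for active $y$ the set $\partial F(y+b\mathbb B_0)$ contains an open ball of radius $r_y/A$. All these balls lie in the unit ball, since $F$ is $1$-Lipschitz. They are also disjoint. Indeed, a vector that is a subgradient at two different points is a point of nondifferentiability of the convex conjugate of $F$, and such points form a null set. Comparing volumes yields
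$$\sum_yr_y^d\le A^d.\tag{7}$$

*Functions with $k$ pieces.* Each set $\partial F(y+b\mathbb B_0)$ contains one of the $k$ slopes of $F$, and for active $y$ its diameter is at most $Ar_y$. The disjoint balls belonging to centers with $r_y\in(r/2,r]$ have radius greater than $r/(2A)$. They lie in the union of $k$ balls of radius $Ar$, so there are at most $Ck$ of them. By (7), there are also at most $Cr^{-d}$. Since $d\ge2$, summing over powers of two gives
$$\sum_yr_y\le C\sum_{r\in2^{\mathbb Z}}r\min\{k,r^{-d}\}\le Ck^{1-1/d}.$$
For any choice of signs, (6) is therefore at most $C(k/m^d)^{1-1/d}\le C\sqrt{k/m^d}$.

*Finite families.* Hölder's inequality and (7) give $\sum_yr_y^2\le Cm^{d-2}$. Massart's lemma (Massart, 2000, Lemma 5.2) states that, for a finite set $V$ of vectors and independent uniform signs $s$,
$$\mathbb E\max_{v\in V}\langle s,v\rangle\le\sqrt{2\log|V|}\,\max_{v\in V}|v| .$$
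Apply it to the vectors $(\sigma_yr_y)_y$, one for each $F\in\mathcal F$. For some choice of signs, (6) is at most $Cm^{1-d}\sqrt{km^{d-2}}=C\sqrt{k/m^d}$ for all $F$ simultaneously. ∎

## C Proof of Theorem 1(1)

We place the construction in a small window of prices, on which all wealth functions are nearly constant.

**The window.** Let $U$ be an $n\times d$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1$. For a small constant $c_1\in(0,1)$, set
$$\rho=c_1/\delta,\qquad m=\big\lceil(\delta^2k/c_1^2)^{1/d}\big\rceil,\qquad p(x)=p^0+\rho Ux .$$
Take $c_1$ small enough that $p(Q)\subset\mathcal P$. Until $c_1$ is fixed in the last step, no constant depends on it.

To each android with normalized expenditure function $E$, associate $F(x)=-\mu^2E(p(x))/\rho$. By (1), $F$ is convex and $1$-Lipschitz. The resulting family satisfies the hypothesis of Lemma 8, which provides $\Psi$ and $\omega$.

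For bounded measurable $f:\mathcal P\to\mathbb R^n$, define
$$Tf(x)=-U^\top\operatorname{diag}(p(x))^{-1}f(p(x)),\qquad\Phi(f)=-\int_Q\langle\nabla\omega,Tf\rangle\,dx .$$
The functional $\Phi$ vanishes on $f(p)=p$, because $U^\top\mathbf 1=0$. The lower bound on the density of $\tau$ gives
$$|\Phi(f)|\le Cm\rho^{-d}\|f\|_\tau.\tag{8}$$

**Slowly varying weights.** Let $F$ be convex and $n$-Lipschitz on $Q$, and let $a:Q\to\mathbb R_{>0}$ be such that $\log a$ is $C\rho$-Lipschitz. We claim that
$$\Big|-\int_Q\langle\nabla\omega,a\nabla F\rangle\,dx-a(0)\int\omega\,d\Delta F\Big|\le C\rho\,a(0).\tag{9}$$
After integration by parts, the expression inside the absolute value equals
$$\int\omega\,(a-a(0))\,d\Delta F+\int_Q\omega\,\langle\nabla a,\nabla F\rangle\,dx .$$
Both $|a-a(0)|$ and $|\nabla a|$ are at most $C\rho\,a(0)$. Moreover, $|\omega|\le C$ and $\Delta F(\operatorname{int}Q)\le2dn$. This proves (9).

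**The surrogate market.** For an android with nonzero wealth, $T(w_t\gamma_t)=a\nabla F_t$, where $a=w_t/(\mu^2E_t)$ is evaluated at $p(x)$. The polynomial $w_t$ is homogeneous of degree $q$ with nonnegative coefficients. Euler's identity therefore gives $|\nabla\log w_t|\le q/\mu$ on $\mathcal P$. Together with (1), this shows that (9) applies.

Sum over $t$, using $\sum_tw_t(p^0)\le\delta$ and (4). Every predictor (3) then satisfies
$$\Phi(h)\le C\delta\big(\sqrt{k/m^d}+\rho\big)\le Cc_1.\tag{10}$$

**The real market.** Let $\kappa=1/(6n)$. Take one agent with wealth $1$ and recipes
$$a_l=\big(1+\kappa\langle U\xi_l,p^0\rangle-\kappa\rho\beta_l\big)\mathbf 1-\kappa U\xi_l .$$
Every coordinate of $a_l$ is at least $1-3\kappa n=1/2$. Since $\langle a_l,p(x)\rangle=1-\kappa\rho(\langle\xi_l,x\rangle+\beta_l)$, the agent's expenditure function satisfies $E^*(p(x))=1-\kappa\rho\Psi(x)$.

Its share $g$ therefore satisfies $Tg=a\nabla\Psi$, with $a=\kappa/E^*(p(x))$ and $a(0)\ge\kappa/2$. The bound on $\nabla\log E$ in (1) does not require normalization, so (9) applies again. For small $c_1$, it gives
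$$\Phi(g)\ge\tfrac\kappa2\big(4^{-d}-Cc_1\big).$$

Now fix $c_1$ so small that this bound and (10) imply $\Phi(g-h)\ge c$. By (8) and $d+2/d\le n$,
$$\|g-h\|_\tau\ge c\rho^d/m\ge c\,\delta^{-d-2/d}k^{-1/d}\ge c\,\delta^{-n}k^{-1/d}.$$
The agent has $nm^d\le C\delta^2k$ recipes. ∎

## D Proof of Theorem 2

### D.1 Two-good shares

Let $z=\log(p_1/p_2)$, which ranges over a compact interval $J$. The coordinates of every share and of every predictor sum to one. We therefore identify each with its first coordinate. The risk is then equivalent to the $L^1(J)$ norm.

A consumer who buys the goods in proportions $(\theta,1-\theta)$ has share
$$G(z,\theta)=\frac{\theta e^z}{D(z,\theta)},\qquad D(z,\theta)=1-\theta+\theta e^z .$$
We have $\partial_zG=G(1-G)$, and $c\le\partial_\theta G\le C$ on $J\times[0,1]$. Every homothetic share has the form $\gamma(z)=G(z,\theta(z))$, where $\theta=\partial_1E/(\partial_1E+\partial_2E)$ is nonincreasing by concavity of $E$.

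Up to values at jumps, the members of $\mathcal H_k$ correspond exactly to nonincreasing step functions $\theta$ with at most $k$ values. To construct the recipes from such a function, scale the bundles $(\theta,1-\theta)$ so that consecutive ones cost the same at the jump between them.

For $\eta>0$, monotonicity of $\theta$ gives
$$\gamma(z+\eta)\le G(z+\eta,\theta(z))\le\gamma(z)+\eta\,\gamma(z)(1-\gamma(z))+C\eta^2.\tag{11}$$
Hence $\gamma'\le\gamma(1-\gamma)$ in the sense of distributions, with equality on intervals where $\theta$ is constant.

### D.2 The lower bound

Divide $J$ into $m=9k$ equal cells. Choose a smooth function $\phi$ with $0\le\phi\le1$ and $|\phi'|\le Cm$. It should vanish near the endpoints of each cell and equal one on the middle half of each cell.

Fix $b\in(0,1)$ with $G(z,b)\le1/2$ on $J$. For $s\in\{0,1\}^m$, let
$$\theta^*=b\Big(1-\frac{2i-s_i}{4m}\Big)\quad\text{on cell }i,\qquad\gamma^*(z)=G(z,\theta^*(z))\le\tfrac12 .$$
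Consecutive levels decrease by at least $b/(4m)$, so $\gamma^*\in\mathcal H_m$.

*Step 1: every android is far from $\gamma^*$.* We claim that some $s$ satisfies
$$\int_J\phi\,(\gamma-\gamma^*)^2\,dz\ge cm^{-2}\quad\text{for all }\gamma\in\mathcal H.\tag{12}$$

If $\gamma\in\mathcal H_k$, each of its $k$ values of $\theta$ is closer than $b/(8m)$ to at most one level. Hence $|\gamma-\gamma^*|\ge c/m$ on at least $8k$ cells, whatever $s$ is. With Lemma 6, this also shows that a single android has worst-case error of order $1/k$.

If $\log|\mathcal H|\le k$, choose $s$ uniformly at random. The two possible levels on a cell differ by $b/(4m)$. For a fixed $\gamma$, at least one of them makes that cell contribute $cm^{-3}$ or more to (12). By Hoeffding's inequality, the probability that fewer than $m/4$ cells contribute this much is at most $e^{-m/8}$. Since $e^ke^{-m/8}<1$, the claim follows.

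*Step 2: the distances do not cancel.* Let $u=\gamma-\gamma^*$. On each cell, (11) gives $u'\le(1-2\gamma^*)u-u^2$. Testing against $\phi$ yields
$$cm^{-2}\le\int_J\phi\,u^2\,dz\le L(u),\qquad L(u):=\int_J\big(\phi'+(1-2\gamma^*)\phi\big)u\,dz.\tag{13}$$
The functional $L$ is linear, so the lower bound on $L(u)$ is preserved by averaging.

*Step 3: wealth.* Let the real market contain an agent with share $\gamma^*$ and wealth $p_1^q$. If $q\ge1$, give the remaining wealth to an agent who buys only good 2. Then $g=p_1^q\gamma^*$.

For a surrogate market with supply $\delta'$, put $\pi_t=c_{t,(q,0)}/\delta'$. These weights sum to one. Dividing (3) by $\delta'p_1^q$ and rearranging gives
$$\sum_t\pi_t(\gamma_t-\gamma^*)+V=\frac{h-g}{\delta'p_1^q}+\frac{\delta'-1}{\delta'}\big(p_1^{1-q}-\gamma^*\big).\tag{14}$$
Here $V$ is a nonnegative combination of the functions $e^{-jz}\gamma_t(z)$ with $1\le j\le q$.

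The function $e^{-z}\gamma_t=\theta_t/D(z,\theta_t)$ is nonnegative and nonincreasing, and hence so is $V$. Since $\gamma^*\le1/2$, it follows that $L(V)\ge0$.

On each cell, the last term of (14) and its derivative are bounded by $C(\delta-1)$. Integration by parts bounds its image under $L$ by $C(\delta-1)$. Applying $L$ to (14) and using (13), we obtain
$$cm^{-2}\le Cm\|h-g\|_\tau+C(\delta-1).$$
Since $m=9k$, this proves part 1.

### D.3 Mixing by rounding

For a grid $\Theta=\{0=\theta_0<\dots<\theta_r=1\}$, let $G_\Theta(z,\cdot)$ be the piecewise-linear interpolant of $G(z,\cdot)$ at the grid points. It is an increasing bijection of $[0,1]$.

**Lemma 9.** *If $\lambda:J\to[0,1]$ is nonincreasing, then $z\mapsto G_\Theta(z,\lambda(z))$ lies in the closed convex hull of $\mathcal H_{|\Theta|}$.*

*Proof.* Fix $u\in(0,1)$. Round a number in $[\theta_l,\theta_{l+1}]$ up to $\theta_{l+1}$ if it exceeds $\theta_l+u(\theta_{l+1}-\theta_l)$, and down to $\theta_l$ otherwise. Rounding is monotone, so it turns $\lambda$ into a nonincreasing step function. This defines a member of $\mathcal H_{|\Theta|}$. The average of these shares over $u=(i-\frac12)/N$, $i=1,\dots,N$, is within $1/N$ of $G_\Theta(z,\lambda(z))$. ∎

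**Proof of part 2.** By (2), it suffices to approximate one share $\gamma=G(z,\theta(z))$ by a convex combination. We may assume $k\ge4$. Let $m=\lfloor k/2\rfloor-1$ and divide $J$ into $m$ equal cells. Let $\Theta$ consist of $0,1/m,\dots,1$ together with the values of $\theta$ at the cell endpoints. Then $|\Theta|\le k$.

Each open gap $(\theta_l,\theta_{l+1})$ has length at most $1/m$. By monotonicity of $\theta$, its preimage lies in a single cell. If this preimage is nonempty, pick a point $z_l$ in it.

For $\theta$ in the gap, direct calculation gives
$$G(z,\theta)=(1-a)G(z,\theta_l)+a\,G(z,\theta_{l+1}),\qquad a=a(z,\theta)=\frac{\theta-\theta_l}{\theta_{l+1}-\theta_l}\cdot\frac{D(z,\theta_{l+1})}{D(z,\theta)} .$$
The weight $a$ increases from $0$ to $1$ as $\theta$ crosses the gap. Moreover,
$$|\partial_za|\le\frac{e^z(\theta_{l+1}-\theta)}{D(z,\theta)^2}\le\frac Cm .$$

When $\theta(z)$ lies in this gap, define $\lambda(z)=\theta_l+a(z_l,\theta(z))(\theta_{l+1}-\theta_l)$. When $\theta(z)\in\Theta$, define $\lambda(z)=\theta(z)$. Then $\lambda$ is a nondecreasing function of $\theta(z)$, so it is nonincreasing in $z$. There is no error at grid values, and in a gap
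$$|G_\Theta(z,\lambda(z))-\gamma(z)|=|a(z_l,\theta(z))-a(z,\theta(z))|\,\big(G(z,\theta_{l+1})-G(z,\theta_l)\big)\le\frac C{m^2}\cdot\frac Cm .$$
Lemma 9 completes the proof. ∎

### D.4 Enlarged supply

We use the extra supply to add consumers who never trade but whose shares differ. Write $G_+=G(\cdot,2/3)$ and $G_-=G(\cdot,1/3)$, and set
$$\nu_1=\tfrac23G_++\tfrac13G_-,\qquad\nu_2=\tfrac13G_++\tfrac23G_- .$$
Since $(\frac23p_1+\frac13p_2)G_+=\frac23p_1$ and $(\frac13p_1+\frac23p_2)G_-=\frac13p_1$, we have
$$p_1\nu_1+p_2\nu_2=p_1.\tag{15}$$
We also have
$$\nu_j'=\nu_j(1-\nu_j)-\tfrac29(G_+-G_-)^2\le\nu_j(1-\nu_j)-c.\tag{16}$$

Let $g=p_1\gamma_1+p_2\gamma_2$ be the real market, as in (2), and put $\bar\gamma_j=(\gamma_j+(\delta-1)\nu_j)/\delta$. By (15),
$$g=\delta p_1\bar\gamma_1+\delta p_2\bar\gamma_2-(\delta-1)p_1 .$$
Comparing with (3), it suffices to show that each $\bar\gamma=\bar\gamma_j$ lies in the closed convex hull of $\mathcal H_k$.

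Combine (11), (16), $\delta\le2$ and the concavity of $y(1-y)$. For $\eta>0$, this gives
$$\bar\gamma(z+\eta)\le\bar\gamma(z)+\eta\big[\bar\gamma(z)(1-\bar\gamma(z))-c(\delta-1)\big]+C\eta^2.\tag{17}$$

The hypothesis of part 3, with $C\ge4$, ensures $k\ge2$. Let $\Theta$ be the uniform grid with $k$ points, and define $\lambda(z)$ by $G_\Theta(z,\lambda(z))=\bar\gamma(z)$.

For a fixed number $\lambda$, the function $y=G_\Theta(\cdot,\lambda)$ is a mixture of two Leontief shares that differ by at most $C/k$. Its derivative equals $y(1-y)$ minus the variance of those shares. Therefore
$$G_\Theta(z+\eta,\lambda(z))\ge\bar\gamma(z)+\eta\big[\bar\gamma(z)(1-\bar\gamma(z))-Ck^{-2}\big]-C\eta^2.\tag{18}$$

Suppose that $\delta-1$ is at least a sufficiently large multiple of $k^{-2}$. Then (17) and (18) give $\bar\gamma(z+\eta)\le G_\Theta(z+\eta,\lambda(z))$ for all small $\eta$, uniformly in $z$. Hence $\lambda(z+\eta)\le\lambda(z)$, so $\lambda$ is nonincreasing. Lemma 9 proves part 3. ∎

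## E Proofs of the corollaries

**Proof of Corollary 3.** Assume that $N=N(\mathcal H,\epsilon)$ is finite, and let $\mathcal H'$ be an $\epsilon$-net of this size. Replace each android by a nearest member of $\mathcal H'$. Since $B_\alpha\le1$, the predictor moves by at most $\sum_{\alpha,t}c_{t,\alpha}\epsilon\le C\delta\epsilon$. Thus $\operatorname{Err}_\delta(\mathcal H')\le C\delta\epsilon$. The lower bounds follow from Theorems 1(1) and 2(1) with $k=\lfloor1+\log N\rfloor$.

For the upper bound we use Bronshtein (1976). Uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional convex body have sup-norm entropy at most $C\zeta^{-d/2}$ at scale $\zeta$. Apply this to the functions $-E$ with $\zeta=c\epsilon^2$, and use (1) and Lemma 6(1). ∎

**Proof of Corollary 4.** Let $\beta=n-1$ if $n\ge3$, and let $\beta=1/3$ and $\delta=1$ if $n=2$. Put $\Lambda=k\log(Rk)$ and $\epsilon=c_2\Lambda^{-1/\beta}$, where $c_2<1$ is small enough that $\epsilon\le1$. The hypothesis gives
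$$1+\log N(\mathcal H,\epsilon)\le C\Lambda\big(1+\log(1/c_2)\big).$$
If $\operatorname{Err}_\delta(\mathcal H)\le\epsilon$, Corollary 3 bounds the left side below by $c_\delta c_2^{-\beta}\Lambda$. For sufficiently small $c_2$, independent of $k$ and $R$, this is a contradiction. ∎

**Proof of Corollary 5.** Apply Lemma 8 to the family of all $1$-Lipschitz maxima of at most $k$ affine functions. Let $K=\operatorname{conv}\{(\xi_l,\beta_l)\}$. This polytope lies in the ball of radius $2n$, and its support function satisfies $h_K(x,1)=\Psi(x)$.

Suppose that $K'=\sum_tK_t$ is at Hausdorff distance $\zeta\le1$ from $K$, where each $K_t$ has at most $k$ vertices. The diameter of a set is at most the sum of its $n$ coordinate widths, and widths add under Minkowski sums. Hence $\sum_t\operatorname{diam}K_t\le n(4n+2)$.

Each function $h_{K_t}(\cdot,1)$ is an affine function plus $\operatorname{diam}K_t$ times a member of the family. Take $m=\lceil(Ck)^{1/d}\rceil$ with $C$ large. Then (4) gives
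$$\tfrac12\,4^{-d}\le\int_Q\big(h_K(x,1)-h_{K'}(x,1)\big)\,\Delta\omega(x)\,dx\le Cm^2\zeta .$$
Thus $\zeta\ge ck^{-2/d}$. The polytope $K$ has at most $nm^d\le Ck$ vertices, and scaling it by $1/(2n)$ completes the proof. ∎
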